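# When Does the Mask Settle? Sharp Bounds for Federated Learning That Quantizes Before It Prunes

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the GWEP scheme for federated learning (FL), the server quantizes the weights and the clients prune the quantized model. We ask what the rounding grid does to the mask when pruned weights are frozen but may return. If ties go to active weights, then for any optimizer the number of returns is at most the number of pruned weights times the length of the longest decreasing chain of rounding boundaries. At sparsity up to one half, this is the exact worst case, and no tie rule does better. A quantizer range that never shrinks therefore makes the mask settle. For smooth losses with bounded weights, bounded unbiased client gradients, and a contractive uplink, pruning then leaves no error floor in the gradient of the kept weights, even with Adam and error feedback. For constant-step stochastic gradient descent in fixed dimension, the optimal average squared gradient over $T$ rounds is $\Theta(T^{-2/5})$. It is attained with $\frac15\log_2T+O(1)$ bits, and more bits are worse. GWEP's own max-norm range behaves differently. At every width of six bits or more, noise-free convex losses give gradient descent a constant floor under every tie rule. With ties broken by index and small steps, GWEP's Adam pipeline can change its mask forever.**

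***Index Terms*—Federated learning (FL), hysteresis, lower bounds, model pruning, quantization.**

## I. Introduction

Internet of Things (IoT) devices have little memory and bandwidth, so FL systems built on them often combine several forms of compression. GWEP, proposed by Prakash *et al.* [1], is one such system. Its server keeps a dense model and broadcasts a quantized copy. Each client prunes that copy by magnitude, trains the surviving weights, and uploads a compressed Adam update with error feedback.

The analysis in [1] treats quantization and pruning as two sources of approximation error. However, their order has a further consequence. The clients rank integers with at most $2^{b-1}$ distinct magnitudes, so ties are common. Moreover, the grid is scaled by the largest weight, so a frozen weight can change rank without moving. This leads to our question: *does the quantizer help the mask to settle, or prevent it from settling?*

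It can do either, depending on how the range of the grid evolves. Our contributions are as follows.

1) We bound the number of times pruned weights return, for arbitrary updates, by a decreasing-subsequence statistic of the grid. With ties going to active weights, the bound is exactly minimax at sparsity up to one half.
2) We use this count to prove convergence on the kept weights with no pruning floor. The result assumes a smooth loss, bounded weights, bounded unbiased client gradients, and a contractive uplink.
3) For constant-step stochastic gradient descent (SGD) in fixed dimension with a running-maximum range, we prove a matching lower bound. It applies to every masking rule that respects magnitudes up to one grid step.
4) For the max-norm range of [1], we construct noise-free convex examples whose floor does not decrease with the bit width.

Sections II and III give the background and the system model, and Section IV states the algorithm. Sections V and VI contain the upper and lower bounds. Section VII discusses related work, and Section VIII concludes. Table I collects the notation.

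**TABLE I. Main Notation**

| Notation | Definition |
|---|---|
| $w_t,\hat w_t,\grave w_t$ | Dense, quantized, and pruned weights |
| $r_t,\ K$ | Quantizer range and number of positive levels |
| $A_t,\ \mathbf m_t$ | Active set and its indicator vector |
| $P$ | Final number of pruned weights |
| $R_T$ | Number of returns up to round $T$ |
| $\Lambda_T$ | Length of the longest decreasing chain of boundaries |
| $\Gamma_t$ | Squared gradient norm on the kept weights |
| $\odot,\ \Vert\cdot\Vert$ | Entrywise product and $\ell_2$ norm |

## II. Preliminaries

### A. Federated Learning

A server and $N$ clients minimize a loss $f:\mathbb R^d\to\mathbb R$ in synchronous rounds. In each round, the server broadcasts a model and averages the uploaded updates.

### B. Pruning

We use the gradual pruning of [2], as described in the text of [1, Sec. IV]. A pruned weight receives no updates, but the server keeps its value, so it can return when the mask is refreshed. The sparsity ramp in [1] spans the whole run, and we likewise assume that refreshes do not stop. Training with dense gradients [3] is a different algorithm and is not covered here.

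### C. Quantization

A $b$-bit quantizer has $K=2^{b-1}-1$ positive levels. Given a range $r_t>0$, its rounding boundaries are

$$\lambda_{t,l}=\left(l-\tfrac12\right)r_t/K,\qquad l=1,\dots,K.$$

The *level* of a number $u$ is the number of boundaries strictly below $|u|$. Its quantized value is $Q_t(u)=\operatorname{sgn}(u)\cdot\text{level}\cdot r_t/K$. If $|u|\le r_t$, the rounding error is at most $r_t/(2K)$.

## III. System Model

Let $k_t$ be a nonincreasing sequence of active-set sizes, such as the cubic schedule of [1], [2]. Put $A_0=\{1,\dots,d\}$ and $P=d-k_T$. Every $\nu$ rounds, $A_t$ is chosen to consist of $k_t$ weights of highest level. Two further choices complete the model.

*Example 1 (Range rules):* The *max-norm* range of [1] is $r_t=\|w_t\|_\infty$. The *running-maximum* range is $r_t=\max_{s\le t}\|w_s\|_\infty$.

*Example 2 (Tie rules):* Among weights of equal level, the *index* rule prefers the smaller index, as a stable sort does. The *incumbent* rule prefers members of $A_{t-1}$ and then the smaller index. No tie rule is specified in [1].

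We study

$$R_T=\sum_{t=1}^T|A_t\setminus A_{t-1}|,\qquad \Gamma_t=\|\mathbf m_t\odot\nabla f(\grave w_t)\|^2,$$

where $\grave w_t=\mathbf m_t\odot Q_t(w_t)$. As in [4], stationarity is measured on the kept weights, since the other partial derivatives need not vanish at a well-trained sparse model.

## IV. Federated Learning With a Settling Mask

Algorithm 1 is GWEP with one gradient per round and with the two choices made explicit. We write $g_t^n$ for the masked stochastic gradient of client $n$ at $\grave w_t$. Operations on vectors are entrywise.

**Algorithm 1: Quantize, Then Prune**

Set $M_0^n=v_0^n=e_1^n=0$. For $t=1,2,\dots$:

1. The server chooses $r_t$ and broadcasts $\hat w_t=Q_t(w_t)$.
2. If $\nu$ divides $t-1$, the clients select $A_t$ by level and the tie rule. Otherwise $A_t=A_{t-1}$.
3. Client $n$ computes
$$M_t^n=\beta M_{t-1}^n+(1-\beta)g_t^n,\qquad v_t^n=(1-\theta/t)v_{t-1}^n+(\theta/t)(g_t^n)^2,$$
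$$\Delta_t^n=\alpha_tM_t^n/\sqrt{v_t^n+\epsilon}.$$
4. It uploads $\hat g_t^n=Q_g(\Delta_t^n+e_t^n)$ and stores $e_{t+1}^n=\Delta_t^n+e_t^n-\hat g_t^n$.
5. The server sets $w_{t+1}=w_t-\mathbf m_t\odot\frac1N\sum_n\hat g_t^n$.

By *plain steps* we mean that steps 3 and 4 are replaced by $\hat g_t^n=\alpha_tg_t^n$.

The variant we propose uses the running-maximum range and the incumbent rule. It needs one more scalar at the server and no additional communication.

The mechanism is as follows. Under the incumbent rule, a frozen weight returns only if a rounding boundary separates it from the weight that replaces it in the pruned set. The replacement is then frozen on the lower side of that boundary. It can return in turn only across a still lower boundary. A fixed grid has just $K$ boundaries, whereas a shrinking grid keeps supplying new ones.

## V. Convergence Analysis

Let $\mathbb E_t$ denote expectation given everything determined before the gradients of round $t$ are drawn.

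*Assumption 1:* The loss is $L$-smooth, $f\ge f^*$, and $\|\nabla f\|\le G$. Each $g_t^n$ is supported on $A_t$, with $\|g_t^n\|\le G$ and $\mathbb E_tg_t^n=\mathbf m_t\odot\nabla f(\grave w_t)$.

*Assumption 2:* In every round, $\|w_t\|_\infty\le r_t\le D$.

*Assumption 3:* The steps are $\alpha_t=\alpha t^{-\gamma}$, with $0<\alpha\le1$ and $0\le\gamma\le1$. Also $0\le\beta<1$, $0<\theta\le1$, and $\epsilon>0$. For some $\tau\in(0,1]$, the uplink compressor satisfies $\|u-Q_g(u)\|\le(1-\tau)\|u\|$ for all $u$.

These are close to the assumptions of [1]. In particular, every client's gradient is unbiased for the global loss. With plain steps, the proofs need this only for the average over clients.

The first lemma separates each upload into a gradient step and a telescoping memory term.

*Lemma 1 (Form of the Uploads):* Under Assumptions 1 and 3, there are constants $0<\mu\le B$, depending only on $G,\beta,\epsilon,\tau$, such that

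$$\hat g_t^n=\alpha_t(h_t^n\odot g_t^n+\rho_t^n)+\zeta_t^n-\zeta_{t+1}^n. \tag{1}$$

Here $h_t^n\in[\mu,B]^d$ and $\zeta_t^n$ are known before the gradients of round $t$ are drawn. Moreover, $\zeta_1^n=0$, $\|\zeta_t^n\|\le B\alpha_t$, and $\|\rho_t^n\|\le B/t$.

*Proof:* See Appendix A. ∎

Define a *chain* to be a sequence of boundaries

$$\lambda_{t_1,l_1}>\lambda_{t_2,l_2}>\dots>\lambda_{t_n,l_n},\qquad 2\le t_1<\dots<t_n\le T.$$

Let $\Lambda_T$ be the greatest length of a chain. Let $\ell_T$ be the greatest length of a strictly decreasing subsequence of $r_1,\dots,r_T$.

*Theorem 1 (Number of Returns):*

1) Under the incumbent rule, for arbitrary uploads, ranges, sparsity schedule, and refresh period,
$$R_T\le P\Lambda_T\le PK\ell_T. \tag{2}$$
2) Let $\nu=1$ and $k_t\equiv d-P\ge P$. For every prescribed sequence of ranges and every tie rule, some initial weights and uploads force $R_T\ge P\Lambda_T$.

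*Proof:* See Appendix B. ∎

*Remark 1:* The running maximum has $\ell_T=1$. Hence there are at most $PK$ returns over an infinite run, and the mask is eventually constant on every sample path. A range restricted to $q$ possible values has $\ell_T\le q$, which covers power-of-two scales within a fixed interval. For the max-norm range, $\ell_T$ can equal $T$, however small the total decrease of the range is.

*Theorem 2 (No Pruning Floor):* Under Assumptions 1–3 and the incumbent rule, for $T\ge2$,

$$\frac{\sum_{t\le T}\alpha_t\,\mathbb E\Gamma_t}{\sum_{t\le T}\alpha_t}\le C\left[\frac{1+P\,\mathbb E\Lambda_T+\sum_{t\le T}\alpha_t^2}{\sum_{t\le T}\alpha_t}+\frac d{K^2}\right]. \tag{3}$$

The constant $C$ depends only on $L,G,D,f(w_1)-f^*,\beta,\epsilon,\tau$. The bound also holds for plain steps.

*Proof:* See Appendix C. ∎

*Remark 2:* With the running maximum and the steps $\alpha/\sqrt t$ of [1], the bound is

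$$O\left(\frac{PK+\log T}{\sqrt T}+\frac d{K^2}\right).$$

Pruning affects only the transient term. The number of levels appears in both terms, with opposite effects.

Theorem 2 also applies to the max-norm range when that range is noisy.

*Proposition 1 (Noisy Ranges):* Suppose that each $r_t$, $t\ge2$, has a conditional density given $r_1,\dots,r_{t-1}$ that is supported on $(0,D]$ and bounded by $J$. Then $\mathbb E\Lambda_T\le6\sqrt{JDKT}+1$.

*Proof:* See Appendix D. ∎

For example, let $J=O(1/\alpha)$ and use the constant step $\alpha=T^{-1/5}$. For fixed $d$ and $K$, (3) is then $O(T^{-1/5})+O(d/K^2)$. We do not claim that this exponent is tight.

*Extension to Coarser Rankings:* The clients may rank on a grid with $K'$ levels while training with $K$ levels. The proof of (3) is unchanged, with $\Lambda_T$ computed from the ranking grid and $d/K^2$ from the training grid. When $K$ is an odd multiple of $K'$, the coarse level is a function of the broadcast level, so nothing more needs to be sent.

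## VI. Worst-Case Performance Evaluation

The results in this section are proved lower bounds. No simulations are used.

### A. Settings

We take $K\ge31$, that is, at least six bits, and put $D=16$ and $\delta=16/K$. All instances are convex and satisfy Assumption 1. Their values of $L$, $G$, and $f(w_1)-f^*$ are bounded by absolute constants. We write $\mathcal C$ for the class of convex instances that obey these bounds and have $\|w_t\|_\infty\le16$ throughout the run.

A masking rule is *$\sigma$-faithful* if

$$|w_{t,i}|\ge|w_{t,j}|-\sigma\qquad\text{for all }t,\ i\in A_t,\ j\notin A_t.$$

The rule may be randomized and may use the whole history. Under Assumption 2 with $\nu=1$, quantizing before pruning is $\delta$-faithful for every tie rule. Pruning before quantizing is $0$-faithful.

### B. Bit Width

*Theorem 3 (Lower Bound):* Fix $3\le k<d$ and $k_t\equiv k$. Use plain steps of constant size $\alpha\le1/2$, the running-maximum range, and any $\sigma$-faithful rule with $0<\sigma\le1$. Then

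$$W:=\sup_{\mathcal C}\frac1T\sum_{t\le T}\mathbb E\Gamma_t\ \ge\ \max\left\{\min\left(1,\frac1{\alpha\sigma T}\right),\ \frac\alpha{80},\ \frac{\delta^2}4\right\}. \tag{4}$$

*Proof:* See Appendix E. ∎

*Corollary 1:* In this setting, with $d$ fixed and $\nu=1$, quantizing before pruning with the incumbent rule gives

$$W=\Theta\left(\min\left\{1,\frac1{\alpha\delta T}\right\}+\alpha+\delta^2\right). \tag{5}$$

The optimum over $\alpha$ and $b$ is $\Theta(T^{-2/5})$. It is attained at $\alpha\asymp T^{-2/5}$ and $b=\frac15\log_2T+O(1)$. No other tie rule improves its order.

*Proof:* Combine (4) at $\sigma=\delta$ with (3), $\Lambda_T\le K$, and $\Gamma_t\le G^2$. The three terms balance at the stated parameters. They cannot all be smaller, because $(\alpha\delta T)^{-2/5}\alpha^{2/5}(\delta^2)^{1/5}=T^{-2/5}$. ∎

Thus, even when bits are free, using too many of them slows training in the worst case. Letting $\sigma\to0$ in (4) shows that pruning before quantizing has $W\ge1$ for every $T$.

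The coarser ranking of Section V has $\sigma=16/K'$. For $\sigma\le1$ and $\sigma T\ge4$, take $\alpha=(\sigma T)^{-1/2}$ and $\delta^2\le\alpha$. Then $W=O((\sigma T)^{-1/2})$, which is optimal among all $\sigma$-faithful rules by (4). A fixed ranking grid therefore restores the usual rate $T^{-1/2}$.

### C. The Max-Norm Range

*Theorem 4 (A Floor Independent of the Bit Width):* Let $r_t=\|w_t\|_\infty$ and $K\ge31$.

1) Let $d=4$, $k_t\equiv3$, and $\nu=1$, and use plain steps of any prescribed sizes $\alpha_t\le1/2$. For every $T$, there is a noise-free instance in $\mathcal C$ on which every tie rule gives $\Gamma_t\ge1$ for all $t\le T$.
2) Let $d=3$ and $k_t\equiv2$. Run Algorithm 1 under Assumption 3, with the index rule, exact gradients, any $\nu$, and a compressor that leaves zero entries at zero. There is a convex loss, independent of $K$ and with a 2-sparse global minimizer, and a nonempty open set of initial points with the following property. If $\alpha\le c_0/K$, the mask changes infinitely often, and
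$$\Gamma_t=1,\qquad f(\grave w_t)-\min f\ge6\qquad\text{for all }t.$$
The constant $c_0>0$ depends only on $\beta,\epsilon,\tau,\nu$.

*Proof:* See Appendix F. ∎

### D. Discussion

Table II summarizes the rates. Theorem 4 uses exact gradients, and Proposition 1 shows that a sufficiently noisy range removes the pruning floor under the incumbent rule. The running maximum removes it without relying on noise.

**TABLE II. Optimal Worst-Case Average of $\Gamma_t$ (Constant Plain Steps, $\nu=1$, $d=4$, $k=3$)**

| Ranking | Range | Rate |
|---|---|---|
| Unquantized weights | Running maximum | $\Theta(1)$ |
| Quantized weights, any tie rule | Max-norm | $\Theta(1)$ |
| Quantized weights, incumbent rule | Running maximum | $\Theta(T^{-2/5})$ |
| Fixed coarser grid, incumbent rule | Running maximum | $\Theta(T^{-1/2})$ |

The matching bounds concern constant plain steps and the average over rounds. We do not prove tightness for Adam or in the dimension. We also do not claim that the final mask is the best one of its size.

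## VII. Related Work

Convergence bounds for dynamic pruning commonly keep a term that pruning does not allow to vanish. The bounds in [1] and [3] concern the full gradient and converge to a neighborhood that depends on the pruning error. Mohtashami *et al.* [5] cover frozen weights, but their bound contains an alignment factor between the gradients at the dense and masked models.

The closest analysis is that of PruneFL [4, Th. 2]. It uses our stationarity measure and charges each reconfiguration for the distance it moves the model. The resulting sum is left in the bound, to be controlled by limiting reconfiguration over time. Appendix C uses the same accounting. Our addition is to bound that sum through the quantizer and to show that the resulting rate is sharp. The treatment of memory follows the virtual-iterate method of [6], applied to quantized Adam in [7].

Mask stabilization was observed experimentally for Top-KAST [8]. Hu *et al.* [9] study mask oscillation caused by hard thresholding, and Xiao *et al.* [10] report loss spikes after regrowth. Harma *et al.* [11] show that pruning first is preferable for the approximation error of a fixed tensor. Our results identify a training criterion under which the other order is better.

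Limiting switches by hysteresis is a classical idea in adaptive control [12], and dynamic network surgery [13] uses two thresholds for a similar purpose. Here the hysteresis comes from the quantizer itself. The running maximum resembles the device used to repair Adam in [14]. Proposition 1 adapts the first-moment argument for monotone subsequences in [15].

## VIII. Conclusion

When a model is quantized before it is pruned, the rounding grid controls how often the mask can change. Under the incumbent rule, the controlling quantity is the longest decreasing chain of boundaries. A range that never shrinks makes the mask settle and, under our assumptions, gives constant-step SGD the optimal rate $T^{-2/5}$ in fixed dimension. The max-norm range can leave a constant floor however many bits are used. The sharp rate for a noisy max-norm range remains open.

## Appendix A: Proof of Lemma 1

*Proof:* Drop the client index. Put $\alpha_0=\alpha_1$, $\Delta_0=0$, $\beta'=\beta/(1-\beta)$, and $\pi_t=\alpha_t/\sqrt{v_t+\epsilon}$. The momentum recursion gives $M_t=g_t+\beta'(M_{t-1}-M_t)$. Multiplying by $\pi_t$,

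$$\Delta_t=\pi_{t-1}g_t+(\pi_t-\pi_{t-1})(g_t+\beta'M_{t-1})+\beta'(\Delta_{t-1}-\Delta_t).$$

Since $\hat g_t=\Delta_t+e_t-e_{t+1}$, identity (1) holds with

$$h_t=\frac{\pi_{t-1}}{\alpha_t},\qquad \rho_t=\frac{\pi_t-\pi_{t-1}}{\alpha_t}(g_t+\beta'M_{t-1}),\qquad \zeta_t=\beta'\Delta_{t-1}+e_t.$$

Entrywise, $0\le v_t\le G^2$ and $|v_t-v_{t-1}|\le G^2/t$. Also $1\le\alpha_{t-1}/\alpha_t\le\min\{2,1+2/t\}$. Hence the entries of $h_t$ lie in $[(G^2+\epsilon)^{-1/2},2\epsilon^{-1/2}]$, and $\|\pi_t-\pi_{t-1}\|_\infty=O(\alpha_t/t)$. As $\|M_t\|\le G$, this bounds $\rho_t$.

Finally, $\|\Delta_t\|\le G\alpha_t/\sqrt\epsilon$, and $\alpha_s\le(1+t-s)\alpha_t$ for $1\le s\le t$. Contraction gives

$$\|e_t\|\le\sum_{s<t}(1-\tau)^{t-s}\|\Delta_s\|\le\frac{G\alpha_t}{\sqrt\epsilon\,\tau^2}.$$

This bounds $\zeta_t$. For plain steps, (1) holds with $h_t=\mathbf 1$ and $\rho_t=\zeta_t=0$. ∎

## Appendix B: Proof of Theorem 1

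*Proof:* 1) Give each pruned weight one token. At a refresh, at least as many weights leave the active set as enter it. Match each entering weight $j$ to a distinct leaving weight $i$, and pass the token of $j$ to $i$. Unmatched leaving weights receive new tokens. At most $P$ tokens are created, and $R_T$ is the total number of passes.

Under the incumbent rule, the level of $j$ is strictly higher than that of $i$. So a pass in round $t$ has a boundary with

$$|w_{t,i}|\le\lambda_{t,l}<|w_{t,j}|.$$

Weight $i$ is then frozen until the next pass of this token, in some round $t'>t$. The boundary of that pass satisfies

$$\lambda_{t',l'}<|w_{t',i}|=|w_{t,i}|\le\lambda_{t,l}.$$

No pass occurs in round 1. The boundaries used by one token therefore form a chain, and $R_T\le P\Lambda_T$.

Within a chain, the terms with a given index $l$ have strictly decreasing ranges. There are at most $\ell_T$ of them, so $\Lambda_T\le K\ell_T$.

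2) Fix a longest chain, and start all weights at a value above its first boundary. For each $i$, use the update of round $t_i-1$ to move $P$ active weights to exactly $\lambda_{t_i,l_i}$. All other updates are zero.

In round $t_i$, these $P$ weights have level $l_i-1$. Every other weight exceeds $\lambda_{t_i,l_i}$ and has level at least $l_i$. Whatever the tie rule, the moved weights are pruned and the $P$ previously pruned weights return. ∎

## Appendix C: Proof of Theorem 2

*Proof:* Let $\zeta_t$ and $p_t$ be the client averages of $\zeta_t^n$ and $h_t^n\odot g_t^n+\rho_t^n$. Define

$$y_t=\mathbf m_t\odot(w_t-\zeta_t),\qquad y_t^+=\mathbf m_t\odot(w_{t+1}-\zeta_{t+1}),\qquad y_0^+=w_1.$$

By (1), $y_t^+=y_t-\alpha_t\mathbf m_t\odot p_t$, and $\|p_t\|\le B(G+1)$. By Assumption 2,

$$\|y_t-\grave w_t\|\le\varepsilon_t:=\frac{\sqrt d\,D}{2K}+B\alpha_t.$$

The vector $\mathbb E_t[\mathbf m_t\odot p_t]$ equals $\bar h_t\odot\mathbf m_t\odot\nabla f(\grave w_t)$, with $\bar h_t\in[\mu,B]^d$, plus a vector of norm at most $B/t$. Therefore

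$$\begin{aligned}\langle\nabla f(y_t),\mathbb E_t[\mathbf m_t\odot p_t]\rangle&\ge\mu\Gamma_t-LB\varepsilon_t\sqrt{\Gamma_t}-\frac{GB}t\\&\ge\frac\mu2\Gamma_t-\frac{L^2B^2\varepsilon_t^2}{2\mu}-\frac{GB}t.\end{aligned}$$

Smoothness now gives

$$\mathbb E_tf(y_t^+)\le f(y_t)-\frac{\mu\alpha_t}2\Gamma_t+\frac{L^2B^2\alpha_t\varepsilon_t^2}{2\mu}+\frac{GB\alpha_t}t+\frac{LB^2(G+1)^2\alpha_t^2}2. \tag{6}$$

Next, $y_t-y_{t-1}^+=(\mathbf m_t-\mathbf m_{t-1})\odot(w_t-\zeta_t)$. Since $f$ is $G$-Lipschitz,

$$f(y_t)\le f(y_{t-1}^+)+G(D+B)\|\mathbf m_t-\mathbf m_{t-1}\|_1. \tag{7}$$

By Theorem 1,

$$\sum_{t\le T}\|\mathbf m_t-\mathbf m_{t-1}\|_1\le2R_T+P\le3P\Lambda_T.$$

Take expectations in (6) and (7), sum over $t$, and use $f(y_T^+)\ge f^*$. The estimates

$$\alpha_t\varepsilon_t^2\le\frac{\alpha_tdD^2}{2K^2}+2B^2\alpha_t^2,\qquad \sum_t\frac{\alpha_t}t\le1+\sum_t\alpha_t^2$$

then give (3). ∎

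## Appendix D: Proof of Proposition 1

*Proof:* The conditional density of $\lambda_{t,l}$ is at most

$$\varphi_l(y)=\frac{JK}{l-1/2}\,\mathbf 1\{0<y\le(l-1/2)D/K\}.$$

The function $\varphi=\sum_l\varphi_l$ has integral $JDK$. Fix $n$ increasing times and sum over all choices of the indices $l_i$. The expected number of chains at those times is at most

$$\int_{y_1>\dots>y_n}\prod_{i}\varphi(y_i)\,dy=\frac{(JDK)^n}{n!}.$$

There are at most $T^n/n!$ choices of times, so

$$\Pr(\Lambda_T\ge n)\le\left(\frac{e^2JDKT}{n^2}\right)^n.$$

This is at most $4^{-n}$ when $n\ge2e\sqrt{JDKT}$. Summing over $n$ proves the claim. ∎

## Appendix E: Proof of Theorem 3

*Proof:* It suffices to treat $d=4$ and $k=3$. Other sizes follow by adding $k-3$ weights equal to 16 and $d-k-1$ weights equal to zero, all with zero gradient.

Let $\psi$ be the Huber function, with $\psi(0)=0$ and $\psi'(u)=\max\{-1,\min\{1,u\}\}$. Write $w=(z,x,a,c)$. For $0<\eta\le1$ and $0\le\eta'\le2\eta$, define the convex, nonnegative loss

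$$\begin{aligned}f(w)={}&\psi(x-10+a-c)+(1-\eta)\psi(a+c-8)+\eta'\psi(z)\\&+2\sum_{u\in\{x,a,c\}}\psi\big((|u|-13)_+\big).\end{aligned} \tag{8}$$

Its gradient and smoothness constant are bounded by absolute constants.

*One step.* Consider the region

$$a,c\in[4,6],\qquad |x-10|\le3/2,\qquad z\in[14,16]. \tag{9}$$

Suppose the mask keeps $z$ and $x$. Put $s=1$ if it keeps $a$, and $s=-1$ if it keeps $c$. Rounding errors are below $1/2$. At the pruned model, the first two Huber derivatives in (8) are therefore $s$ and $-1$, and the last sum has zero gradient.

The gradient on the three kept weights is thus $(\eta',s,\eta)$, so $\Gamma_t\ge1$. An exact plain step changes

$$(z,\ x,\ a+c,\ a-c)\quad\text{by}\quad-\alpha_t(\eta',\ s,\ \eta,\ s\eta). \tag{10}$$

*Staying in the region.* Start at $(16,10,\lambda,\lambda)$ with $\lambda\in[5,6]$. Suppose the rule is $\eta$-faithful whenever it is applied in (9). It then keeps $z$ and $x$, because both exceed $a$ and $c$ by more than 1.

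By (10), $x-10=(a-c)/\eta$. The difference $a-c$ can decrease only when it is at least $-\eta$, and can increase only when it is at most $\eta$. Each change has size at most $\eta/2$. Hence $|a-c|\le3\eta/2$ and $|x-10|\le3/2$. By induction, (9) holds and $\Gamma_t\ge1$ in every round with

$$\eta\sum_{j<t}\alpha_j\le1. \tag{11}$$

*First term of (4).* Take $\eta=\sigma$ and $\eta'=0$. At least $\min\{T,1/(\alpha\sigma)\}$ of the first $T$ rounds satisfy (11), which gives the first term.

The instance remains in $\mathcal C$ in later rounds as well. The weight $z=16$ never moves. For each other weight, the first two terms of (8) contribute a derivative of magnitude at most 2. The last sum therefore prevents outward motion once the weight has magnitude at least $14.5$. Outward steps are at most 1 and all steps are at most 2, so $\|w_t\|_\infty=16$ throughout.

*Remaining terms.* Let $x^\circ\in[9,10]$ be a boundary of the grid with range 16. Use $f(w)=\psi(x-x^\circ)$, start at $(16,x^\circ,0,0)$, and add independent symmetric noise $\xi_t=\pm1/4$ to the derivative in $x$.

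Put $u_t=x_t-x^\circ$ and $\hat u_t=Q_t(x_t)-x^\circ$. While $|\hat u_t|\le1$,

$$u_{t+1}=(1-\alpha)u_t-\alpha(\hat u_t-u_t+\xi_t).$$

Induction gives $|u_t|\le\delta/2+1/4$ and $|\hat u_t|\le\delta+1/4<1$. Thus $x$ stays active and $\Gamma_t=\hat u_t^2$. Since $x^\circ$ is a boundary, $|\hat u_t|\ge\delta/2$. This proves $W\ge\delta^2/4$.

It also gives $|u_t|\le2|\hat u_t|$, and hence

$$\mathbb Eu_{t+1}^2\ge\mathbb Eu_t^2-4\alpha\,\mathbb E\Gamma_t+\alpha^2/16.$$

Summing yields $W\ge\alpha/64-1/(4\alpha T)$. The first term of (4) gives $W\ge\min\{1,1/(\alpha T)\}$. So either $W\ge1$ or $W\ge\alpha/64-W/4$, and in both cases $W\ge\alpha/80$. ∎

## Appendix F: Proof of Theorem 4

*Proof:* Since $\delta<1$, we can choose $l$ so that $\kappa=(l-1/2)/K$ satisfies $16\kappa\in(5,6)$.

1) Use (8) with

$$\eta=\min\Big\{1,\ 1\Big/\sum_{t\le T}\alpha_t\Big\},\qquad \eta'=\frac{\eta}{2\kappa}\le2\eta,$$

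and start at $(16,10,16\kappa,16\kappa)$. In the region (9), the range is $z$, and $z$ and $x$ have the two highest levels. By (10), the identity $a+c=2\kappa z$ is preserved.

Consequently, the boundary $\lambda_{t,l}=\kappa z_t$ is always the midpoint of $a_t$ and $c_t$. Whenever these two weights differ, the larger one has the higher level. Every tie rule is therefore $0$-faithful along this run. The induction of Appendix E applies, and (11) holds for all $t\le T$.

2) Order the coordinates as $(z,a,c)$ and let

$$f(z,a,c)=\psi(z-16+a-c)+\psi(a+c-8).$$

Its minimum is zero and is attained at $(8,8,0)$. Put $z^*=c_1/\kappa$, and take the open set of initial points with

$$|z^*-16|<\delta/8,\qquad |z_1-z^*|<\delta/8,\qquad |a_1-c_1+\delta/2|<\delta/8.$$

*The mask.* Suppose that $a=a_1$, $c=c_1$, and $|z-z^*|\le\delta/4$. The range is then $z$. For $i\in\{-1,0,1\}$, the boundary of index $l+i$ is $(\kappa+i/K)z$, which lies within $\delta/7$ of $c+i\delta$.

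Thus $a$ has level $l-1$. The weight $c$ has level $l$ if $z<z^*$, and level $l-1$ otherwise. At a refresh, the index rule keeps $a$ exactly when $z\ge z^*$.

*The gradient.* Define $s_t=\pm1$ as in Appendix E. The quantized values of $a$ and $c$ lie in $[4,7]$, and $|z-16|<1$. The masked gradient is therefore $(s_t,0,0)$, and the loss is $7+s_t(z-16)\ge6$. The entries of the momentum, error memory, and upload corresponding to $a$ and $c$ all stay zero, so these two weights do not move.

*Confinement of $z$.* Let $\tilde z_t$ be $z_t$ minus the first entry of $\zeta_t$. By Lemma 1, $|z_t-\tilde z_t|\le B\alpha$ and

$$\tilde z_{t+1}=\tilde z_t-\alpha_t(h_ts_t+\rho_t),\qquad h_t\in[\mu,B],\quad|\rho_t|\le B/t.$$

Every step has length at most $2B\alpha$. For $t\ge t_0:=\lceil2B/\mu\rceil$, the step has direction $-s_t$ and length at least $\mu\alpha_t/2$.

The value of $z$ at the latest refresh differs from $\tilde z_t$ by less than $2\nu B\alpha$. Hence, if $t\ge t_0$ and $|\tilde z_t-z^*|\ge2\nu B\alpha$, the step points toward $z^*$ and does not increase the distance to it. It follows that

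$$|z_t-z^*|\le\delta/8+(2t_0+2\nu+3)B\alpha.$$

For $c_0=2/((2t_0+2\nu+3)B)$ and $\alpha\le c_0/K$, this is at most $\delta/4$, which closes the induction. Thus $\Gamma_t=1$ and $f(\grave w_t)\ge6$ for all $t$.

If the mask were eventually constant, $\tilde z_t$ would move in one direction by at least $\mu\alpha_t/2$ in every late round. Since $\sum_t\alpha_t=\infty$, this contradicts confinement. ∎
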